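\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Information-Discounted Regret and the Complexity of\\ Learning to Optimize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We introduce {\it information-discounted regret}, a measure of the difficulty of online optimization under partial feedback. It is the regret of a fixed sequence of actions, with each period discounted by the information gathered so far against a reference model.

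We show that this quantity determines which regret guarantees are attainable. Consider any problem with $n$ candidate models and Gaussian, noiseless or similarly regular observations, and prescribe a regret for each model and each horizon. We give a necessary condition and a sufficient condition for some policy to meet the prescription, and they agree to within a factor $O(\log^3 n)$. There is no additive term, the factor depends on neither the horizon nor the number of actions, and rewards need not be observed. In particular, we characterize the Bayes-optimal regret of every prior. A policy that revises its plan only $O(\log n)$ times in expectation is within the same factor of Bayes-optimal at all horizons simultaneously. Information-directed sampling has no such guarantee, and neither does any polynomial-time policy unless ${\rm NP}\subseteq{\rm BPP}$. A version of the characterization for regret bounds that hold in probability requires no assumption on the observations.
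\end{abstract}

\section{Introduction}

A decision-maker who learns by acting pays for information with regret. When each action reveals only its own reward, the price is well understood. When actions shed light on one another, the price depends on the whole information structure. It is then given by a dynamic program over beliefs, which says little about why one problem is harder than another.

\citet{ids} proposed to summarize the price by the {\it information ratio}, which compares the regret and the information generated in a single period. Their policy, information-directed sampling (IDS), minimizes this ratio as a proxy for the Bayes-optimal policy. They proved an upper bound on its regret and closed by asking for a precise account of information complexity. Is the information ratio the right measure? Can arguments of the same kind produce lower bounds?

The general answers found since then concern either the limit of an infinite horizon or the worst case. The strongest finite-time results use the decision-estimation coefficient \cite{dec,fgh,chen}. They determine minimax regret up to logarithmic factors, provided that rewards are observed and regret is at least of order $\sqrt T$. They do not determine the regret attainable under a given prior, or how regret under one model trades against regret under another. They also leave open problems whose regret is below $\sqrt T$ and problems whose rewards are hidden.

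In this paper, we treat all of these cases with one quantity. Fix a reference model $Q$, which predicts the outcome of each action, and a sequence of actions $a_1,a_2,\ldots$. The {\it information-discounted regret} of the sequence under a model $\theta$ is
\[
\sum_{t=1}^T \Delta(\theta,a_t)\,\exp\Big(-\sum_{i<t} d\big(P_{\theta,a_i},Q_{a_i}\big)\Big).
\]
Here $\Delta(\theta,a)$ is the regret of action $a$, $P_{\theta,a}$ is the distribution of its outcome, and $d$ is the Bhattacharyya distance. The expression involves no observations and no posterior distributions.

Our main result, Proposition \ref{prop:main}, concerns an arbitrary regret target $r(\theta,T)$. Up to a factor $O(\log^3 n)$, where $n$ is the number of models, an adaptive policy can meet the target if and only if, for each reference, some random sequence of actions meets it in information-discounted regret. Bayesian and minimax regret are special cases. The factor does not grow with the horizon, so the result distinguishes bounded from logarithmic regret just as it distinguishes $\sqrt T$ from $T^{2/3}$.

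The upper bound comes from a policy we call {\it information-directed planning} (IDP). It selects a reference, commits to a sequence of actions with small information-discounted regret, and follows that sequence until the data refute the reference. For every prior, and without knowing the horizon, its expected regret is within $O(\log^3 n)$ of that of the Bayes-optimal policy.

The characterization also explains the role of the information ratio. A ratio of regret to information is what the formula gives when actions are drawn independently from one distribution. This simplification can lose a great deal. We give a three-armed Bernoulli bandit in which IDS has expected regret $\Omega(\sqrt T)$ while the optimum is $O(\log T)$. We then show that approximating the optimal regret within any polylogarithmic factor is NP-hard, so that under standard complexity assumptions no efficiently computable single-period rule can take the place of planning.

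Our results are therefore statistical: IDP is not an efficient algorithm. The bounds on expected regret also require a regularity condition on the observations. Section \ref{sec:extensions} shows that this condition cannot simply be dropped, gives a characterization in probability that does without it, and treats infinite parameter sets.

\section{Literature review}

The information ratio originates in the analysis of Thompson sampling by \citet{ts}. It has since been extended to linear partial monitoring \cite{klk} and related to mirror descent \cite{lg}. Converse results are known for adversarial problems. \citet{rustichini} shows that a generalized ratio determines the growth exponent of minimax regret in partial monitoring with finitely many actions. \citet{frss} relate a variant of the ratio to the complexity of adversarial decision making. These results concern the worst case over a convex class of models.

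The closest work on general stochastic problems studies the decision-estimation coefficient of \citet{dec}. \citet{fgh} prove upper and lower bounds on minimax regret in terms of a constrained version of this coefficient, and \citet{chen} refine the lower bounds. These regret lower bounds use observed rewards and are informative only above order $\sqrt T$. Where they apply, the gap between the bounds depends less on $\log n$ than ours does, and Assumption \ref{assum:regular} below is not needed. For hidden rewards, \citet{ffgr} find additional gaps and show that a broad class of complexity measures cannot close them. That result concerns the quality of a final decision under unrestricted outcome distributions. \citet{xu} obtains minimax bounds from Bellman recursions, which match under calibration and growth conditions. We take from this literature the idea of running a policy against a reference that may lie outside the model class.

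A second line of work fixes the model and lets the horizon grow. It begins with \citet{lr} and extends to general information structures in \citet{ata} and \citet{gl}. \citet{wf} study how long it takes to approach these limits. Logarithmic bounds on Bayesian regret are known for particular families of priors \cite{lai,atsidakou}, and \citet{pareto} describes the attainable trade-offs among worst-case regrets for independent arms. To our knowledge, no earlier result determines either the Bayes-optimal regret or the attainable trade-offs for general information structures at finite horizons.

Our policy descends from halving algorithms for exact learning. \citet{moshkov} and \citet{hegedus} query a set of points that either confirms the majority vote of the remaining hypotheses or eliminates half of them. \citet{haystack} use a related idea for bandit optimization, and \citet{gnr} follow a fixed route until a minority outcome appears. The noisy identification problem goes back to \citet{chernoff}, and \citet{gan} give approximation guarantees that depend on the separation between hypotheses. In our setting the cost of an action depends on the unknown model, separations may be arbitrarily small, and identifying the model may not be worthwhile.

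We also borrow three tools: the median in a metric space \cite{ny,hs}, weights given by the square root of the likelihood \cite{wh,zhang}, and the concatenation of solutions with doubling budgets \cite{blum}. The hardness result rests on \citet{ds}, and its Bayesian part follows the pattern of red-blue set cover \cite{carr}.

\section{Problem formulation}
\label{sec:formulation}

There is a finite set of actions $\A$ and a set $\Theta$ of $n\geq2$ models, one of which is true. In period $t$ the decision-maker selects $A_t\in\A$ and observes an outcome $Y_t$. Under model $\theta$, given the past and $A_t=a$, the outcome has distribution $P_{\theta,a}$. We write $f_{\theta,a}$ for its density with respect to a common dominating measure. A policy $\pi$ selects each action, possibly at random, on the basis of earlier actions and outcomes.

Action $a$ incurs regret $\Delta(\theta,a)\in[0,\infty)$ under $\theta$. In the formulation of \cite{ids}, this is the shortfall of the mean reward of $a$ from that of the best action, and the reward is a function of the outcome. We allow any known nonnegative function $\Delta$, which covers hidden rewards as well. Define
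\[
\Reg(T,\pi,\theta)=\E_\theta\sum_{t=1}^T\Delta(\theta,A_t).
\]
For a prior $p$ on $\Theta$, the Bayesian regret and its optimal value are
\[
\Reg(T,\pi,p)=\sum_\theta p(\theta)\,\Reg(T,\pi,\theta),\qquad B_T(p)=\inf_\pi\Reg(T,\pi,p).
\]

\paragraph{Further notation.}
Logarithms are natural, and throughout we set $\ell=\log(16n)$, so that $\ell>3$. For distributions $P$ and $P'$ with densities $f$ and $f'$, let
\[
\rho(P,P')=\int\sqrt{ff'},\qquad h(P,P')=\sqrt{1-\rho(P,P')},\qquad d(P,P')=-\log\rho(P,P').
\]
The Hellinger distance $h$ is a metric. The Bhattacharyya distance $d\in[0,\infty]$ adds over independent observations, and $h^2\leq d$. For $\alpha>1$, the R\'enyi divergence is $D_\alpha(P\|P')=(\alpha-1)^{-1}\log\E_{P}[(f/f')^{\alpha-1}]$.

Our lower bounds on expected regret use the following condition. It says that log-likelihood ratios have sub-Gaussian tails on the scale set by $d$.

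\begin{assumption}\label{assum:regular}
There is a constant $\kappa\geq1$ such that $D_\alpha(P_{\theta',a}\|P_{\theta,a})\leq\kappa\,\alpha\,d(P_{\theta',a},P_{\theta,a})$ for all $\alpha>1$, $a\in\A$ and $\theta,\theta'\in\Theta$.
\end{assumption}

The assumption holds with $\kappa=4$ for Gaussian outcomes of any dimension whose covariance does not depend on $\theta$, and with $\kappa=1$ for deterministic outcomes. It holds with $\kappa=8/\eta$ for finitely many outcomes that each have probability at least $\eta$. It is preserved when independent observations are combined into one outcome. Appendix \ref{app:examples} verifies these claims. Nothing is assumed about which actions are informative, or about the separation between models.

\section{Algorithm design principles}

This section defines information-discounted regret and the policy built on it, and then compares them with single-period approaches.

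\subsection{Motivation}

The information ratio averages regret and information over models before comparing them, and it looks at one period. Two things are lost.
\begin{enumerate}
\item {\bf Which model the information concerns.} Regret under $\theta$ is tolerable if we would soon notice that $\theta$ is true. Information about other models offers no such protection.
\item {\bf The order of actions.} An action that is very costly under $\theta$ becomes safe once other actions have ruled $\theta$ out. A mixture of the same actions may be far worse.
\end{enumerate}

To retain both, we work with sequences. A {\it plan} is a sequence $\ba=(a_1,a_2,\ldots)$ of actions. A {\it random plan} is a plan drawn from some distribution, independently of the outcomes it will generate. A {\it reference} is a family $Q=(Q_a)_{a\in\A}$ in which each $Q_a$ is one of the distributions $\{P_{\theta,a}:\theta\in\Theta\}$. Different actions may use different models. We write $q_a$ for the density of $Q_a$.

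For a rate $\lambda>0$, the {\it information-discounted regret} of a plan is
\begin{equation}\label{eq:L}
L_T^\lambda(\theta,Q,\ba)=\sum_{t=1}^T\Delta(\theta,a_t)\,e^{-\lambda I_{t-1}(\theta)},
\qquad\text{where}\quad I_t(\theta)=\sum_{i=1}^t d(P_{\theta,a_i},Q_{a_i}).
\end{equation}
We set $L_T=L_T^1$. The discount factor stands for the chance that a decision-maker who believes $Q$ has not yet noticed the mistake.

The rate can be changed by slowing the plan down. Let $\ba^{(m)}$ be the plan that repeats each action of $\ba$ exactly $m$ times. Throughout its $t$th block, this plan has already accumulated information at least $mI_{t-1}(\theta)$. Hence
\begin{equation}\label{eq:repeat}
L_T^{\lambda}(\theta,Q,\ba^{(m)})\leq m\,L_T^{\lambda'}(\theta,Q,\ba)\qquad\text{whenever } m\lambda\geq\lambda'.
\end{equation}

\subsection{Information-directed planning}

The policy proceeds in epochs, each with its own reference. Given a probability vector $w$ on $\Theta$ and an action $a$, let $\varrho_a(\theta)$ be the smallest radius $\varrho\geq0$ such that
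\[
w\{\theta':h(P_{\theta,a},P_{\theta',a})\leq\varrho\}\geq 1/2.
\]
The {\it median reference} of $w$ sets $Q_a=P_{\theta,a}$ for a model $\theta$ that minimizes $\varrho_a$. This is done separately for each action.

\begin{algorithm}[H]
\caption{Planning in epochs}\label{alg:epochs}
\begin{algorithmic}[1]
\STATE Set $w(\theta)$ proportional to the square root of the likelihood of all past outcomes under $\theta$.
\STATE Let $Q$ be the median reference of $w$.
\STATE Select a plan $\ba$.
\STATE Play $a_1,a_2,\ldots$, observing $y_1,y_2,\ldots$, until the first $t$ at which
\[
\max_{\theta\in\Theta}\ \prod_{i=1}^t f_{\theta,a_i}(y_i)\ \geq\ 16n\prod_{i=1}^t q_{a_i}(y_i).
\]
\STATE If this happens, begin a new epoch at line 1.
\end{algorithmic}
\end{algorithm}

{\it Information-directed planning} is Algorithm \ref{alg:epochs} with the following choice in line 3. Let $p'$ be the ordinary posterior at the start of the epoch, and let $V_T(\ba)=\sum_\theta p'(\theta)L_T^{1/\ell}(\theta,Q,\ba)$. IDP selects the lexicographically first plan such that
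\begin{equation}\label{eq:idp}
V_T(\ba)\leq4\min_{\ba'}V_T(\ba')\qquad\text{for every }T\in\mathbb N.
\end{equation}
Lemma \ref{lem:anytime} shows that such a plan exists. The policy $\pi^{\rm IDP}$ takes neither the horizon nor $\kappa$ as input.

\subsection{Alternative design principles}
\label{subsec:alternatives}

Suppose that the actions of a plan are drawn independently from a distribution $\nu$. Let $\bar\Delta=\sum_a\nu(a)\Delta(\theta,a)$ and $\bar g=\sum_a\nu(a)h(P_{\theta,a},Q_a)^2$. Since $e^{-d}=1-h^2$,
\[
\E\,L_T(\theta,Q,\ba)=\bar\Delta\sum_{t=0}^{T-1}(1-\bar g)^t,
\qquad\text{so}\qquad
\frac{\bar\Delta}{\bar g+1/T}\leq\E\,L_T(\theta,Q,\ba)\leq\bar\Delta\min\{T,1/\bar g\}.
\]
For these plans, information-discounted regret is a ratio of regret to information, taken one model at a time. If $\bar\Delta^2\leq\Psi\bar g$, as in an information-ratio bound, it is at most $\sqrt{\Psi T}$. If $\bar\Delta\leq\epsilon+\gamma\bar g$, as in a decision-estimation bound, it is at most $\epsilon T+\gamma$.

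The asymptotic theory appears when $Q$ is one of the models. Regret under that model is not discounted at all. A plan can settle on its optimal action only after discounting, by about $1/T$, every model under which that action is poor. This takes information of order $\log T$, which is the form of the constraint in \cite{lr,gl}.

The next example shows the cost of averaging over models first.

\begin{example}\label{ex:trickle}
{\bf (a trickle of free information)}
Fix $T\geq2$, and let $x=1/(17\sqrt T)$, $\delta=x/10$ and $\eta=\delta/(4T)$. The model is $\theta=(u,s)$, where $u\in\{-1,1\}$ is uniform and $s\in\{0,1\}$ is independent of $u$ with $\Prob(s=1)=\delta$. There are three arms with Bernoulli rewards. Arm $a\in\{-1,1\}$ has mean $1/2+u(x+a\eta)$. Arm $0$ has mean $1/4+s/2$.
\end{example}

The bit $u$ almost always determines the optimal arm, but knowing it is nearly worthless. A policy that tries arm $0$ for $O(\log T)$ periods and then commits has Bayesian regret $O(\log T)$. IDS is instead drawn to arms $\pm1$, which slowly reveal $u$ at little immediate cost. Appendix \ref{app:examples} shows that its Bayesian regret is $\Omega(\sqrt T)$, whether it measures information about the optimal action or about $\theta$. Since $n=4$ and $\kappa=32$, the results of the next section show that IDP has Bayesian regret $O(\log T)$.

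\section{Regret bounds}
\label{sec:bounds}

We first state a result for arbitrary regret targets and then specialize it. Proofs are in the appendix.

\subsection{General bound}

A {\it target} is a function $r:\Theta\times\mathbb N\to[0,\infty]$. Infinite values impose no requirement, so a target may concern one horizon or all of them. A policy $\pi$ {\it attains} $r$ if $\Reg(T,\pi,\theta)\leq r(\theta,T)$ for all $\theta$ and $T$. The target is {\it plannable} if for every reference $Q$ there is a random plan $\ba$ with
\[
\E\,L_T(\theta,Q,\ba)\leq r(\theta,T)\qquad\text{for all }\theta\text{ and }T.
\]

\begin{prop}\label{prop:main}
Let $r$ be any target.
\begin{enumerate}
\item Under Assumption \ref{assum:regular}, if some policy attains $r$, then $8\kappa\ell\,r$ is plannable.
\item If $r$ is plannable, then Algorithm \ref{alg:epochs}, with suitable random plans, attains $1200\,\ell^2r$.
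\end{enumerate}
Moreover, however plans are selected, the expected number of epochs that Algorithm \ref{alg:epochs} ever begins is at most $516\,\ell$ under every model.
\end{prop}

For the first part, we feed the policy outcomes simulated from $Q$ and record its actions. With probability at least one half, the likelihood ratio of every model stays above a discount factor of the form in \eqref{eq:L} forever. The recorded actions then form a good plan for all models at once. For the second part, the discount factor bounds the probability that an epoch is still running. The median ensures that refuting the reference is, on average, evidence against a constant share of the weight, which limits the number of epochs.

\subsection{Specialized bounds}

Assumption \ref{assum:regular} is in force in this subsection unless stated otherwise.

\subsubsection{Bayesian regret}

Define the {\it information complexity} of a prior $p$ by
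\begin{equation}\label{eq:C}
C_T(p)=\min_{(\ba_Q)}\ \sum_\theta p(\theta)\max_Q\ \E\,L_T(\theta,Q,\ba_Q),
\end{equation}
where the minimum is over the choice of one random plan for each reference. Only the first $T$ actions matter, so the minimum is attained.

\begin{prop}\label{prop:bayes}
For every prior $p$ and every $T\in\mathbb N$,
\[
\frac{C_T(p)}{8\kappa\ell}\ \leq\ B_T(p)\ \leq\ \Reg(T,\pi^{\rm IDP},p)\ \leq\ 4800\,\ell^2\,C_T(p).
\]
In particular, $\Reg(T,\pi^{\rm IDP},p)\leq O(\kappa\log^3n)\,B_T(p)$ at all horizons simultaneously.
\end{prop}

The complexity has a dual form. Choosing a reference for each model in \eqref{eq:C} amounts to splitting $p$ into nonnegative vectors $p_Q$. The resulting expression is bilinear, so the minimax theorem gives
\[
C_T(p)=\max_{\sum_Qp_Q=p}\ \sum_Q\ \min_{\ba}\ \sum_\theta p_Q(\theta)L_T(\theta,Q,\ba).
\]
This is the value of a game with two moves: an adversary who knows $\theta$ announces a reference, and the decision-maker replies with a plan. It is a concave envelope of the kind familiar from \citet{am}. Every strategy of the adversary gives a lower bound on regret, and by Proposition \ref{prop:bayes} one of these bounds is always nearly tight.

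\subsubsection{Worst case regret}

Applying Proposition \ref{prop:main} to targets that are constant at horizon $T$ and infinite elsewhere gives the following.

\begin{cor}\label{cor:minimax}
Let $C_T^*=\max_Q\min_{\ba}\max_\theta\E\,L_T(\theta,Q,\ba)$, with the minimum over random plans. Then
\[
\frac{C_T^*}{8\kappa\ell}\leq\inf_\pi\max_\theta\Reg(T,\pi,\theta)\leq1200\,\ell^2\,C_T^*.
\]
\end{cor}

This holds at every scale of regret and whether or not rewards are observed.

\subsubsection{Comparison of information structures}

Plannability depends on the outcome distributions only through their pairwise distances, and larger distances can only help. This yields a comparison theorem.

\begin{cor}
Consider two problems with the same $\Theta$, $\A$ and $\Delta$, and with outcome distributions $P$ and $\tilde P$. Suppose that $P$ satisfies Assumption \ref{assum:regular} and that $d(\tilde P_{\theta,a},\tilde P_{\theta',a})\geq d(P_{\theta,a},P_{\theta',a})$ for all $\theta,\theta',a$. If $r$ is attainable under $P$, then $O(\kappa\log^3n)\,r$ is attainable under $\tilde P$.
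\end{cor}

No assumption on $\tilde P$ is needed, and it need not be possible to simulate $P$ from $\tilde P$.

\subsubsection{Deterministic outcomes}

When outcomes are deterministic, $d$ is zero or infinite and $L_T^\lambda$ does not depend on $\lambda$. The repetition step \eqref{eq:repeat} can then be omitted from the proofs. The factor $\kappa\ell$ becomes a constant and $\ell^2$ becomes $\ell$, so the bounds agree to within $O(\log n)$. This cannot be improved.

\begin{example}
{\bf (binary search)}
Let $\Theta=\{1,\ldots,n\}$ with $n=2^m$. Query $j\in\{0,\ldots,n\}$ has regret $1$ and reveals whether $\theta\leq j$. Guess $i\in\Theta$ reveals nothing and has regret $\one\{\theta\neq i\}$.
\end{example}

Every reference answers no to query $0$ and yes to query $n$. It therefore answers no to $i-1$ and yes to $i$ for some $i$. The plan that makes these two queries and then guesses $i$ forever shows that $C_T(p)\leq2$. Under the uniform prior, however, any policy has expected regret at least $1-2^{t-1}/n$ in period $t$. Hence $B_T(p)\geq m-1$ for $T\geq m$.

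\section{Computational limits}
\label{sec:computation}

One might hope that a better single-period rule could match Proposition \ref{prop:bayes}, or that a single-period formula could replace $C_T^*$. The next result is an obstacle to both. A problem is specified by tables of regrets, outcome probabilities and prior probabilities, together with the horizon in unary. Let $S$ be the length of this input.

\begin{prop}\label{prop:hard}
For every $\epsilon\in(0,1/2)$, it is NP-hard to approximate either of the following within a factor $2^{\log^{1-\epsilon}S}$.
\begin{enumerate}
\item The Bayes-optimal regret of a Bernoulli bandit with means in $[1/4,3/4]$, even when this regret is at least $T^{1/2-\epsilon}$.
\item The minimax regret of a problem with such outcomes and hidden regrets $\Delta\in[0,1]$, even when this regret is at least $T^{1-\epsilon}$.
\end{enumerate}
\end{prop}

The regret of a polynomial-time policy can be estimated by simulation. By the first part, no such policy is within a polylogarithmic factor of Bayes-optimal on all Bernoulli bandits unless ${\rm NP}\subseteq{\rm BPP}$. This covers IDS with any efficiently computable measure of information.

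For the second part, consider any complexity measure obtained by maximizing an efficiently computable quantity over beliefs or references of polynomial description length. Worst-case information ratios have this form. If such a measure determined minimax regret up to polylogarithmic factors, its maximizer would be a short certificate that regret is large. The reduction in Appendix \ref{app:hard} would then imply ${\rm NP}={\rm coNP}$.

\section{Conclusion}

We have shown that information-discounted regret determines, up to a factor polylogarithmic in the number of models, which regret guarantees are attainable in an online optimization problem with regular observations. This answers the question of \citet{ids} for each prior separately. The information ratio is not the right measure in general, but a measure that compares regret and information model by model along a sequence of actions is. The proof also shows that, up to the same factor, feedback is needed only to decide when and how to make $O(\log n)$ changes of plan.

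Several questions remain. Our bounds differ by $\log^3n$, while our example forces only $\log n$. The dependence is on the number of models, and we do not know when it can be replaced by the entropy of the optimal action. Finally, the planning problem is hard in the worst case but is deterministic. It would be valuable to identify information structures for which it can be solved efficiently.

\section{Extensions}
\label{sec:extensions}

This section relaxes the two restrictions in our formulation.

\subsection{Arbitrary outcome distributions}

The lower bound on expected regret fails without some condition like Assumption \ref{assum:regular}.

\begin{example}
{\bf (a hint)}
Let $\Theta=\{1,\ldots,n\}$ with $n\geq3$ and a uniform prior. Door $i\in\Theta$ reveals nothing and has regret $\one\{\theta=i\}$. A hint has regret $1$, and its outcome is uniform on $\Theta\setminus\{\theta\}$.
\end{example}

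Taking one hint and then playing the door it names gives $B_T(p)\leq1$. But a hint has $d\leq1/(n-2)$, so every period preceded by at most $n-2$ hints has discount factor at least $1/e$. Over $T=n^2$ periods, a plan either pays at least $1/e$ for each of $n-1$ hints, or pays at least $1/(en)$ on average in every period. Hence $C_T(p)\geq(n-1)/e$.

The discrepancy comes from a rare event, since a random door has no regret with probability $1-1/n$. For guarantees that hold in probability, no assumption is needed. Replace the discount by a cutoff, and let
\[
K_T(\theta,Q,\ba)=\sum_{t=1}^T\Delta(\theta,a_t)\,\one\{I_{t-1}(\theta)\leq1\}.
\]
Say that a policy attains $r$ {\it with error $\delta$} if, for each $\theta$, with probability at least $1-\delta$ we have $\sum_{t\leq T}\Delta(\theta,A_t)\leq r(\theta,T)$ for all $T$. Say that $r$ is plannable {\it with error $\delta$} if every reference has a random plan such that, for each $\theta$, with probability at least $1-\delta$ we have $K_T(\theta,Q,\ba)\leq r(\theta,T)$ for all $T$.

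\begin{prop}\label{prop:general}
For arbitrary outcome distributions, any target $r$ and any $\delta\in(0,1)$:
\begin{enumerate}
\item If some policy attains $r$ with error $\delta$, then $\lceil1/\delta\rceil r$ is plannable with error $6\delta$.
\item If $r$ is plannable with error $\delta$, then some policy attains $O(\log^2(n/\delta))\,r$ with error $O(\delta\ell)$.
\end{enumerate}
\end{prop}

\begin{proof}
For the first part, run the policy on outcomes drawn from $Q$, and let $\ba$ be its sequence of actions. Fix $\theta$, and let $\sigma$ be the first $t$ with $I_t(\theta)>\delta$. Whether $\sigma=t$ is known before $Y_t$ is observed. Let $Z_t$ be the likelihood ratio of $\theta$ to $Q$ after $t$ outcomes. Under $Q$, the process $\sqrt{Z_t}\,e^{I_t(\theta)}$, stopped at $\sigma-1$, is a martingale with mean one. Hence
\[
\E_Q\sqrt{Z_{(\sigma-1)\wedge T}}\geq e^{-\delta}\geq1-\delta.
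\]
The left side is the affinity $\rho$ between the laws, under $Q$ and $\theta$, of the first $T$ periods of the history cut off just before $Y_\sigma$. This history determines the event that $\sum_{t\leq T'\wedge\sigma}\Delta(\theta,A_t)>r(\theta,T')$ for some $T'\leq T$. The event has probability at most $\delta$ under $\theta$. By Fact \ref{fact:standard} in the appendix, it has probability at most $(\sqrt\delta+\sqrt{2\delta})^2\leq6\delta$ under $Q$. Let $T\to\infty$. With $m=\lceil1/\delta\rceil$, only the first $\sigma$ blocks of $\ba^{(m)}$ contribute to $K_T$, so $\ba^{(m)}$ is the required plan.

For the second part, run Algorithm \ref{alg:epochs}. In each epoch draw a fresh plan $\ba$ for the current reference and play $\ba^{(m)}$, where $m=\lceil\ell/2+\log(1/\delta)\rceil$. Let $\sigma$ be the first $t$ at which $\ba$ has $I_t(\theta)>1$. By \eqref{eq:survival} in the appendix, the epoch outlasts block $\sigma$ with probability at most $e^{\ell/2-m}\leq\delta$. So, except with conditional probability $2\delta$, the first $T$ periods of the epoch incur regret at most $m\,r(\theta,T)$ for every $T$. By Lemma \ref{lem:epochs}, some epoch is exceptional with probability at most $1032\,\delta\ell$. The same lemma shows that there are more than $\lceil516\log(n/\delta)\rceil$ epochs with probability at most $\delta$.
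\end{proof}

When $\delta$ is a small multiple of $1/\ell$, passing from a policy to plans and back again costs a factor $O(\log^3n)$ in regret and leaves a small constant error. Taking actions to be decision rules, this result covers contextual bandits and episodic reinforcement learning.

\subsection{Infinite parameter sets}

Let $\Theta$ be arbitrary and $\Delta\in[0,1]$. Suppose that a measurable map sends each $\theta$ to a representative $\hat\theta$ in a finite subset $\Theta_0$. Suppose also that, for every action, the regrets of $\theta$ and $\hat\theta$ differ by at most $\delta$ and their outcome distributions are within $\delta$ in total variation. Under any policy, the two laws of $A_t$ are then within $(t-1)\delta$ in total variation, so
\[
|\Reg(T,\pi,\theta)-\Reg(T,\pi,\hat\theta)|\leq\delta T^2.
\]
Our bounds therefore transfer with $n=|\Theta_0|$. For example, under Assumption \ref{assum:regular}, IDP run on the induced prior has regret at most $O(\kappa\log^3n)(B_T(p)+\delta T^2)$. For a Lipschitz family with a bounded $k$-dimensional parameter, one can take $\delta=T^{-3}$ and $\log n=O(k\log T)$.

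\appendix

\section{Proof of Proposition \ref{prop:main}}

We use the following standard facts. The first is Ville's inequality. The second is the triangle inequality in $L^2$ for square roots of densities restricted to an event. The third holds because $\rho$ multiplies over independent observations.

\begin{fact}\label{fact:standard}
(a) A nonnegative supermartingale that starts at $1$ ever reaches $c$ with probability at most $1/c$.
(b) For any event $E$, $\sqrt{P(E)}\leq\sqrt{P'(E)}+\sqrt2\,h(P,P')$.
(c) The value of $h^2$ between two product distributions is at most the sum of its values between their factors.
\end{fact}

\subsection{From policies to plans}

\begin{lem}\label{lem:lower}
Under Assumption \ref{assum:regular}, for every policy $\pi$ and reference $Q$ there is a random plan $\ba$ such that
\[
\E\,L_T^{\kappa\ell}(\theta,Q,\ba)\leq2e\,\Reg(T,\pi,\theta)\qquad\text{for all }\theta\text{ and }T.
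\]
\end{lem}

\begin{proof}
Run $\pi$ with each outcome $Y_t$ drawn from $Q_{A_t}$, and write $\Prob_Q$ for the resulting law. Let
\[
Z_t(\theta)=\prod_{i=1}^t\frac{f_{\theta,A_i}(Y_i)}{q_{A_i}(Y_i)},
\]
and let $I_t(\theta)$ be the information in \eqref{eq:L} along $A_1,\ldots,A_t$. Put $s=\log(2n)$, so that $1+s\leq\ell$. Define $W_t(\theta)=Z_t(\theta)^{-s}e^{-s\kappa\ell I_t(\theta)}$ if $I_t(\theta)$ is finite, and $W_t(\theta)=0$ otherwise.

If $d(P_{\theta,a},Q_a)$ is finite, Assumption \ref{assum:regular} gives
\[
\E_{Y\sim Q_a}\left[\left(\frac{q_a(Y)}{f_{\theta,a}(Y)}\right)^s\right]=e^{sD_{1+s}(Q_a\|P_{\theta,a})}\leq e^{s\kappa\ell\,d(P_{\theta,a},Q_a)}.
\]
Thus $W_t(\theta)$ is a nonnegative supermartingale under $\Prob_Q$. By Fact \ref{fact:standard}(a) and a union bound, the event
\[
G=\{W_t(\theta)<2n\text{ for all }t\text{ and }\theta\}
\]
has probability at least $1/2$. Since $(2n)^{1/s}=e$, on $G$ we have $e^{-\kappa\ell I_t(\theta)}\leq eZ_t(\theta)$ for all $t$ and $\theta$. This inequality is trivial when $I_t(\theta)=\infty$.

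Let $\ba$ have the law of $(A_1,A_2,\ldots)$ under $\Prob_Q(\,\cdot\mid G)$. Then
\[
\E\,L_T^{\kappa\ell}(\theta,Q,\ba)\leq2e\sum_{t=1}^T\E_Q[\Delta(\theta,A_t)Z_{t-1}(\theta)]\leq2e\sum_{t=1}^T\E_\theta[\Delta(\theta,A_t)].
\]
The last step is a change of measure. It is an inequality because $\theta$ may generate histories that $Q$ cannot.
\end{proof}

\subsection{From plans to policies}

Let $\theta$ be the true model. Consider one epoch of Algorithm \ref{alg:epochs}, and condition on the earlier history and the selected plan. Then $w$, $Q$ and $\ba$ are fixed. Count periods from the start of the epoch, and let $\tau\in\{1,2,\ldots,\infty\}$ be its length. For the analysis, let the outcomes $y_1,y_2,\ldots$ continue along the plan forever, so that they are independent. Write
\[
F_t(\theta')=\prod_{i\leq t}f_{\theta',a_i}(y_i),\qquad F_t(Q)=\prod_{i\leq t}q_{a_i}(y_i).
\]
Almost surely $F_t(\theta)>0$ for all $t$.

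\begin{lem}\label{lem:cost}
For every $T$, $\ \E_\theta\sum_{t=1}^{\tau\wedge T}\Delta(\theta,a_t)\leq\sqrt e\,L_T^{1/\ell}(\theta,Q,\ba)$.
\end{lem}

\begin{proof}
If $\tau>t$, then $F_t(\theta)<16nF_t(Q)$. By Markov's inequality,
\begin{equation}\label{eq:survival}
\Prob_\theta(\tau>t)\leq\sqrt{16n}\ \E_\theta\sqrt{F_t(Q)/F_t(\theta)}=e^{\ell/2-I_t(\theta)}.
\end{equation}
A probability is at most its $(1/\ell)$th power, so $\Prob_\theta(\tau\geq t)\leq\sqrt e\,e^{-I_{t-1}(\theta)/\ell}$. Multiply by $\Delta(\theta,a_t)$ and sum.
\end{proof}

The next lemma says that a model far from the median is far from half of the weight.

\begin{lem}\label{lem:median}
If $Q$ is the median reference of $w$, then for every $\theta$ and $a$,
\[
w\big\{\theta':h(P_{\theta,a},P_{\theta',a})\geq\tfrac12h(P_{\theta,a},Q_a)\big\}\geq1/2.
\]
\end{lem}

\begin{proof}
Let $D=h(P_{\theta,a},Q_a)$ and $\varrho=\min_{\theta'}\varrho_a(\theta')$. Suppose $D/2\leq\varrho$. Then $D/2\leq\varrho_a(\theta)$, so the models at distance strictly less than $D/2$ from $P_{\theta,a}$ have weight less than $1/2$. Suppose instead that $D/2>\varrho$. The models within $\varrho$ of $Q_a$ have weight at least $1/2$, and each is at distance at least $D-\varrho>D/2$ from $P_{\theta,a}$.
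\end{proof}

\begin{lem}\label{lem:epochs}
Let $N$ be the number of epochs that Algorithm \ref{alg:epochs} begins. For every $\theta$ and every rule for selecting plans, $\Prob_\theta(N>k)\leq ne^{-k/516}$ for all integers $k\geq0$, and $\E_\theta N\leq516\,\ell$.
\end{lem}

\begin{proof}
We follow the potential $1/w(\theta)$, which starts at $n$ and is never less than $1$. Within an epoch, let $M_t(\theta')=\sqrt{F_t(\theta')/F_t(\theta)}$. If the epoch ends, the potential is multiplied by $\sum_{\theta'}w(\theta')M_\tau(\theta')$. We will show that
\begin{equation}\label{eq:contraction}
\sum_{\theta'}w(\theta')\,\E_\theta\big[M_\tau(\theta')\one\{\tau<\infty\}\big]\leq1-\frac1{516}.
\end{equation}

Put $x_t=h(P_{\theta,a_t},Q_{a_t})^2$ and $g_t(\theta')=h(P_{\theta,a_t},P_{\theta',a_t})^2$. Under $\theta$,
\begin{equation}\label{eq:drift}
\E_\theta[M_t(\theta')\mid y_1,\ldots,y_{t-1}]=(1-g_t(\theta'))M_{t-1}(\theta').
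\end{equation}
So $M_t(\theta')$ is a nonnegative supermartingale, as is the likelihood ratio $M_t(\theta')^2$. Let $t^*$ be the first $t$ with $x_1+\cdots+x_t\geq1/32$. It is deterministic and may be infinite.

{\bf Epochs rarely end before $t^*$.} If outcomes were drawn from $Q$, the epoch would end with probability at most $1/16$, by Fact \ref{fact:standard}(a) and a union bound. For $t<t^*$, parts (b) and (c) of Fact \ref{fact:standard} give
\[
\sqrt{\Prob_\theta(\tau\leq t)}\leq\sqrt{1/16}+\sqrt{2/32}=1/2.
\]
Hence $\Prob_\theta(\tau<t^*)\leq1/4$. By the Cauchy--Schwarz inequality and optional stopping for $M_t(\theta')^2$,
\begin{equation}\label{eq:early}
\E_\theta\big[M_\tau(\theta')\one\{\tau<t^*\}\big]\leq1/2.
\end{equation}
This proves \eqref{eq:contraction} if $t^*=\infty$. Assume from now on that $t^*$ is finite.

{\bf Progress against one model.} Fix $\theta'$ and drop it from the notation. Let $\mu=\E_\theta M_{\tau\wedge t^*}$ and $J=\sum_{t\leq t^*}g_t$. For $t\leq t^*$, the supermartingale property and \eqref{eq:early} give
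\[
\E_\theta[M_{t-1}\one\{\tau\geq t\}]=\E_\theta M_{\tau\wedge(t-1)}-\E_\theta[M_\tau\one\{\tau\leq t-1\}]\geq\mu-1/2.
\]
By \eqref{eq:drift},
\[
\mu=1-\sum_{t\leq t^*}g_t\,\E_\theta[M_{t-1}\one\{\tau\geq t\}]\leq1-J(\mu-1/2).
\]
Rearranging and using optional stopping once more,
\begin{equation}\label{eq:one}
\E_\theta[M_\tau\one\{\tau<\infty\}]\leq\mu\leq1-\frac{J}{2(1+J)}.
\end{equation}

{\bf Averaging over models.} Let $X=\sum_{t\leq t^*}x_t\geq1/32$, and define
\[
J'(\theta')=\sum_{t\leq t^*}\frac{x_t}4\,\one\{g_t(\theta')\geq x_t/4\}.
\]
Then $J'(\theta')\leq\min\{J(\theta'),X/4\}$, and Lemma \ref{lem:median} gives $\sum_{\theta'}w(\theta')J'(\theta')\geq X/8$. Therefore
\[
\sum_{\theta'}w(\theta')\frac{J(\theta')}{2(1+J(\theta'))}\geq\sum_{\theta'}w(\theta')\frac{J'(\theta')}{2(1+X/4)}\geq\frac{X}{16+4X}\geq\frac1{516}.
\]
Together with \eqref{eq:one}, this proves \eqref{eq:contraction}.

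{\bf Counting epochs.} The event $N>k$ occurs exactly when $k$ epochs end. Iterating \eqref{eq:contraction}, the expectation over this event of the potential after $k$ epochs is at most $ne^{-k/516}$. The potential is at least $1$, which gives the tail bound. Finally,
\[
\E_\theta N\leq\sum_{k\geq0}\min\{1,ne^{-k/516}\}\leq516\log n+518\leq516\,\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
For the first part, take the plan of Lemma \ref{lem:lower} and apply \eqref{eq:repeat} with $m=\lceil\kappa\ell\rceil\leq4\kappa\ell/3$. The resulting factor is $2em\leq8\kappa\ell$.

For the second part, in each epoch draw a fresh plan $\ba$ that meets $r$ for the current reference, and play $\ba^{(m)}$ with $m=\lceil\ell\rceil\leq4\ell/3$. By Lemma \ref{lem:cost} and \eqref{eq:repeat}, the first $T$ periods of an epoch incur expected regret at most $\sqrt e\,m\,r(\theta,T)$, given the earlier history. Each of the first $T$ periods overall is among the first $T$ periods of some epoch. Hence, by Lemma \ref{lem:epochs},
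\[
\Reg(T,\pi,\theta)\leq\sqrt e\,m\,r(\theta,T)\,\E_\theta N\leq1200\,\ell^2\,r(\theta,T).
\]
The last assertion of the proposition is part of Lemma \ref{lem:epochs}.
\end{proof}

\section{Proof of Proposition \ref{prop:bayes}}

We first check that IDP is well defined.

\begin{lem}\label{lem:anytime}
The plans that satisfy \eqref{eq:idp} form a nonempty closed subset of $\A^{\mathbb N}$. In particular, there is a lexicographically first one.
\end{lem}

\begin{proof}
The set is closed because each $V_T$ depends on finitely many coordinates. Let $V_T^*=\min_\ba V_T(\ba)$, which is finite and nondecreasing in $T$. If $V_1^*=0$, some action has zero posterior expected regret, and we repeat it forever.

Otherwise, let $b_k=2^kV_1^*$ and $T_k=\sup\{T:V_T^*\leq b_k\}$ for $k\geq0$. There is a sequence of $T_k$ actions whose total discounted regret is at most $b_k$. When $T_k=\infty$, this follows from compactness, since the sets $\{\ba:V_T(\ba)\leq b_k\}$ are closed, nonempty and nested. Concatenate these sequences for $k=0,1,\ldots$, stopping at the first infinite one if there is one. Information from earlier sequences can only reduce the cost of later ones.

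Given $T$, let $k$ be the smallest index with $T\leq T_k$. Then $V_T^*\geq b_k/2$, while the concatenated plan has $V_T\leq b_0+\cdots+b_k\leq2b_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bayes}]
Any policy $\pi$ attains the target given by its own regret. The first part of Proposition \ref{prop:main} therefore gives $C_T(p)\leq8\kappa\ell\,\Reg(T,\pi,p)$, which is the lower bound.

For the upper bound, take random plans $(\ba_Q)$ that attain \eqref{eq:C}, and set $r(\theta)=\max_Q\E\,L_T(\theta,Q,\ba_Q)$. Let $m=\lceil\ell\rceil$, and let $\theta$ be drawn from $p$. Suppose that epoch $k$ begins, with history $\mathcal F_k$, posterior $p'$ and reference $Q$. By \eqref{eq:repeat},
\[
\min_{\ba'}V_T(\ba')\leq\E\,V_T(\ba_Q^{(m)})\leq m\sum_{\theta'}p'(\theta')r(\theta')=m\,\E[r(\theta)\mid\mathcal F_k].
\]
By Lemma \ref{lem:cost} and \eqref{eq:idp}, the first $T$ periods of this epoch incur conditional expected regret at most $4\sqrt e\,m\,\E[r(\theta)\mid\mathcal F_k]$. Summing over epochs and applying Lemma \ref{lem:epochs} under each model,
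\[
\Reg(T,\pi^{\rm IDP},p)\leq4\sqrt e\,m\sum_{k\geq1}\E[r(\theta)\one\{N\geq k\}]
=4\sqrt e\,m\sum_{\theta'}p(\theta')r(\theta')\,\E_{\theta'}N\leq4800\,\ell^2\,C_T(p).\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:hard}}
\label{app:hard}

Consider a monotone Boolean formula that is an AND of {\it clauses}, where each clause is an OR of {\it terms} and each term is an AND of variables. Let $\OPT$ be the least number of true variables in a satisfying assignment. In this section $N$ denotes the size of the formula, which bounds the total number of variables, terms and clauses.

\begin{fact}[\citet{ds}]\label{fact:ds}
For every $\epsilon\in(0,1)$, given such a formula and an integer $k$, it is NP-hard to distinguish $\OPT\leq k$ from $\OPT>2^{\log^{1-\epsilon}N}k$.
\end{fact}

We may assume that $N$ is large, that clauses and terms are nonempty, and that each term belongs to one clause.

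\begin{proof}[Proof of Proposition \ref{prop:hard}]
{\bf Construction.} Fix an integer $\beta\geq1$, and let $x=N^{-\beta}$ and $T=N^4/x^2$. There is a model $0$, a model for each variable $v$, and a model for each clause $c$. There is an idle action, a probe $b_v$ for each variable, and an action for each term $j$. Outcomes are Bernoulli with the following means.
\begin{itemize}
\item Under $v$, the probe $b_v$ and the terms that contain $v$ have mean $1/2-x$.
\item Under $c$, the terms of $c$ have mean $1/2+x$.
\item All other means are $1/2$.
\end{itemize}

In the first problem the outcome is the reward. Thus the regret is $x$ under $v$ for $b_v$ and for terms that contain $v$, it is $x$ under $c$ for every action other than a term of $c$, and it is zero otherwise. The prior gives $1/(2N)$ to each variable, $1/(2N^3)$ to each clause, and the remainder to $0$.

In the second problem the regret is $x$ under $0$ for every probe, and $N^3x$ under $v$ for terms that contain $v$. It is $x/N$ under $c$ for every action other than a term of $c$, and zero otherwise.

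We show that the two optimal regrets are within a factor $O(\log N)$ of $\OPT/(Nx)$ and $\OPT/x$, respectively.

{\bf Upper bounds.} Take an optimal assignment $U$ and one satisfied term from each clause. List the probes of the variables in $U$, followed by these terms. Play each listed action in turn $m_0=\lceil20\log N/x^2\rceil$ times. If a block has average above $1/2+x/2$, play that action forever. If it has average below $1/2-x/2$, or if the list is exhausted, idle forever.

By Hoeffding's inequality, all block averages are at distance less than $x/2$ from their means, except with probability at most $2N^{-9}$. This exception contributes at most $2N^{-9}\cdot N^3xT=2/(N^2x)$ to regret. Outside it, regret in the first problem is $m_0x$ under $v\in U$, zero under other variables, and at most $Nm_0x$ under a clause. The Bayesian regret is therefore $O(\OPT\log N/(Nx))$. In the second problem, regret is $\OPT\,m_0x$ under $0$, zero under every variable, and at most $m_0x$ under a clause. The minimax regret is therefore $O(\OPT\log N/x)$.

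{\bf Preliminaries for the lower bounds.} We apply Lemma \ref{lem:lower} with model $0$ as the reference and $\kappa=32$. Write $L(\theta)=L_T^{\kappa\ell}(\theta,Q,\ba)$ for a fixed plan $\ba$. Between Bernoulli distributions with means $1/2$ and $1/2\pm x$,
\[
\rho^2=\big(1+\sqrt{1-4x^2}\big)/2\geq1-2x^2,
\]
so $d\leq2x^2$. Let $m=1/(64\ell x^2)$. After $i$ plays whose mean under $\theta$ differs from $1/2$, the discount factor of $\theta$ is at least $e^{-i/m}$. We will use the bound $\sum_{i=0}^{k-1}e^{-i/m}\geq\min\{k,m\}/e$.

Let $k_j$ be the number of plays of term $j$ in the first $T$ periods. Put $k_c=\sum_{j\in c}k_j$ and $k_v=\sum_{j\ni v}k_j$. If $k_c<m$ for some clause, then under $c$ at least $T/2$ periods incur regret with discount factor at least $1/e$.

{\bf Lower bound for the first problem.} We claim that every plan has $\sum_\theta p(\theta)L(\theta)\geq\OPT\,xm/(2eN)$. If $k_c<m$ for some clause, then $p(c)L(c)\geq N/(4ex)$, which suffices because $xm\leq1/x$ and $\OPT\leq N$. Otherwise, choose from each clause $c$ a term $j$ with probability $k_j/k_c\leq k_j/m$. The variables of the chosen terms satisfy the formula, and $v$ is among them with probability at most $\min\{1,k_v/m\}$. Hence $\OPT\leq\sum_v\min\{1,k_v/m\}$. The claim follows because $L(v)\geq x\min\{k_v,m\}/e$. By Lemma \ref{lem:lower}, $B_T(p)=\Omega(\OPT/(Nx\log N))$.

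{\bf Lower bound for the second problem.} We claim that every plan has
\[
\Lambda:=L(0)+\frac1N\sum_{\theta\neq0}L(\theta)\geq\OPT\,xm/e^2.
\]
If $k_c<m$ for some clause, then $L(c)/N\geq N^2/(2ex)$, which suffices. Otherwise each clause has a term that is played at least $m/N$ times. The set $U'$ of variables in these terms satisfies the formula, so $|U'|\geq\OPT$. If every variable in $U'$ is probed at least $m$ times, then $L(0)\geq\OPT\,xm$, since model $0$ is never discounted. If some $v\in U'$ is probed fewer than $m$ times, its probes reduce its discount factor by a factor of at most $e$. Then
\[
L(v)\geq N^3x\min\{k_v,m\}/e^2\geq N^2xm/e^2.
\]
This proves the claim. The weights in $\Lambda$ sum to at most $2$, so by Lemma \ref{lem:lower} the minimax regret is $\Omega(\OPT/(x\log N))$.

{\bf Conclusion.} The input length $S$ is polynomial in $N$. Fact \ref{fact:ds}, applied with $\epsilon/2$, gives a gap that absorbs both the logarithmic losses and the change from $N$ to $S$. In the second problem, divide all regrets by $N^3x$ so that they lie in $[0,1]$. The two optimal regrets are then $\Omega(N^{\beta-1}/\log N)$ and $\Omega(N^{2\beta-3}/\log N)$. Since $T=N^{2\beta+4}$, they exceed $T^{1/2-\epsilon}$ and $T^{1-\epsilon}$ when $\beta$ is large enough.
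\end{proof}

\section{Details for Assumption \ref{assum:regular} and Example \ref{ex:trickle}}
\label{app:examples}

\paragraph{Assumption \ref{assum:regular}.}
Two Gaussian distributions with a common covariance and means at Mahalanobis distance $z$ have $D_\alpha=\alpha z^2/2$ and $d=z^2/8$. For two point masses, both quantities are zero or both are infinite. Both add over independent observations.

Now let $f$ and $f'$ be probability vectors with entries at least $\eta$, so that $\sum_y(\sqrt{f(y)}-\sqrt{f'(y)})^2=2h^2$. The variable $X=\log(f/f')$ satisfies
\[
|X|\leq\frac{2|\sqrt f-\sqrt{f'}|}{\sqrt\eta}\leq\sqrt{\frac{8h^2}{\eta}},\qquad
\E_fX\leq\sum_y\frac{(f(y)-f'(y))^2}{f'(y)}\leq\frac{8h^2}\eta.
\]
Hoeffding's lemma gives $\log\E_fe^{sX}\leq(8s+4s^2)h^2/\eta$ for $s>0$. Hence $D_{1+s}\leq8(1+s)d/\eta$.

\paragraph{Example \ref{ex:trickle}.}
IDS samples from a distribution that minimizes squared posterior expected regret divided by the mutual information between the optimal arm $A^*$ and the next observation. Here $A^*=0$ if $s=1$ and $A^*=u$ otherwise. The means of arms $\pm1$ lie in $[3/8,5/8]$.

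Consider a period in which arm $0$ has never been played and the posterior probability $\xi$ of $u=1$ lies in $[1/4,3/4]$. Then $s$ is still independent of $u$ and has its prior distribution. Each arm $a=\pm1$ has expected regret in $(0,\delta]$. By Pinsker's inequality, its information gain is at least twice the variance of its mean reward given $A^*$. That is, the gain is at least
\[
8(1-\delta)\,\xi(1-\xi)(x+a\eta)^2\geq x^2/8.
\]
Arm $0$ has expected regret at least $(1-\delta)/8\geq\delta+1/16$. Its information gain is at most the information it gives about $s$. This is at most $\delta$ times the Kullback--Leibler divergence between Bernoulli$(3/4)$ and Bernoulli$(1/4)$, and so at most $\delta$. Both information bounds also hold for information about $\theta$.

Take any distribution over arms $\pm1$, with regret $D$ and information gain $G$. Mixing in arm $0$ with probability $z>0$ gives an information ratio of at least
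\[
\frac{(D+z/16)^2}{G+z\delta}\geq\frac{D^2+zD/8}{G+z\delta}>\frac{D^2}{G},
\]
because $G/8\geq x^2/64>\delta^2\geq D\delta$. So IDS does not play arm $0$ before $\xi$ leaves $[1/4,3/4]$.

Until then, $\xi$ is a martingale with increments at most $3x$ in absolute value, and its path is independent of $s$. By Kolmogorov's inequality, it leaves the interval within $T$ periods with probability at most $144x^2T<1/2$. If it stays and $s=1$, every period incurs regret at least $1/8$. The Bayesian regret of IDS is therefore at least $\delta T/16=\sqrt T/2720$.

By contrast, $\lceil8\log T\rceil$ plays of arm $0$ identify $s$ with error probability at most $1/T$. Committing afterwards to arm $0$ or arm $1$ accordingly gives Bayesian regret at most $\lceil8\log T\rceil+1+2\eta T=O(\log T)$.

\end{document}
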